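# PAC-Bayesian Domain Adaptation under Linear Shifts: The Price of Removing the Joint Error

Claude

*Autonomous unpublished manuscript*

## Abstract

*Domain Adaptation* (DA) bounds usually contain a joint error term that cannot be estimated without target labels. Germain et al. [1] proposed a PAC-Bayesian bound of this kind, tested their algorithm on rotated data, and asked for assumptions that control this term. We determine the price of removing it when the voters are homogeneous linear classifiers, the prior is the standard Gaussian, and the target is the source rotated by an angle at most $\theta$, with labels kept.

Let $\varepsilon$ be half the $\mathcal H\Delta\mathcal H$-distance. For every $\eta>0$, we prove that the source and target Gibbs risks of *every* posterior differ by at most
$$(1+\eta)\,\theta/\pi+C_\eta\,\varepsilon\,\big(1+\sqrt{\mathrm{KL}}\big),$$
whatever the distribution, the margin and the dimension. Examples show that a refinement of this bound is tight. For $\theta\le1$ and a KL budget $\kappa\ge4\ln(18/\theta)$, the worst gap has order
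$$\min\Big\{1,\ \theta+\varepsilon\sqrt{\kappa/\ln(2+\varepsilon\sqrt\kappa/\theta)}\Big\}.$$
In dimension $d$, the best posterior-independent multiplier of $\varepsilon$ is exactly $d-1$, and this extends to all linear maps with a real logarithm. We also show that, for $d\ge2$, adapting a linear classifier to an unknown positive definite map from $m$ examples per domain has minimax excess risk between the orders $\min\{1,d/\sqrt m\}$ and $d^{3/2}/\sqrt m$.

## Preliminaries

**Domain Adaptation.** Let $X=\mathbb R^d\setminus\{0\}$ with $d\ge2$, and $Y=\{-1,1\}$. The source and target domains $P_S,P_T$ are distributions on $X\times Y$, with marginals $D_S,D_T$. The class $\mathcal H$ consists of the classifiers $h_v(x)=\operatorname{sgn}(v\cdot x)$. We set $\operatorname{sgn}0=0$ and use the loss $\mathcal L(a,b)=\frac12|\operatorname{sgn}a-\operatorname{sgn}b|$, so a tie counts as half an error. Define
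$$R_P(h_v)=\mathbf E_{(x,y)\sim P}\,\mathcal L(v\cdot x,y),\qquad R_D(h_u,h_v)=\mathbf E_{x\sim D}\,\mathcal L(u\cdot x,v\cdot x),$$
$$\operatorname{disc}(D,D')=\sup_{u,v}|R_D(h_u,h_v)-R_{D'}(h_u,h_v)|,\qquad \varepsilon=\operatorname{disc}(D_S,D_T).$$
The quantity $\mathcal L(u\cdot x,v\cdot x)$ is the mean of the ordinary disagreement indicators of $(u,v)$ and $(-u,-v)$. Hence $\varepsilon$ is at most the usual $\frac12d_{\mathcal H\Delta\mathcal H}$, and at most the total variation distance. Ben-David et al. [2] bound the target risk by the source risk, plus $\frac12d_{\mathcal H\Delta\mathcal H}$, plus the error of the best joint hypothesis.

**PAC-Bayesian Domain Adaptation.** For a posterior $\rho$ on $\mathcal H$, the Gibbs risk is $R_P(G_\rho)=\mathbf E_{v\sim\rho}R_P(h_v)$. Our prior is $\pi_0=\mathcal N(0,I_d)$. The bound of [1] reads
$$R_{P_T}(G_\rho)\le R_{P_S}(G_\rho)+\operatorname{dis}_\rho(D_S,D_T)+\lambda_\rho,\tag{1}$$
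where $\operatorname{dis}_\rho$ averages $R_{D_T}(h,h')-R_{D_S}(h,h')$ over $\rho^2$, and $\lambda_\rho$ depends on the target labels. A later version [3] uses $\frac12|\operatorname{dis}_\rho|$, and takes for $\lambda_\rho$ the change between domains in the probability that two independent voters both err. The other bound of [3] needs a density ratio, and has a non-estimable term for the target mass outside the source support.

**Linear Shifts.** We call $P_T$ a *linear shift* of $P_S$ if it is the law of $(Ux,y)$ for $(x,y)\sim P_S$, where $U=e^A$ for a real matrix $A$. With $\|\cdot\|$ the operator norm, put
$$\theta=\tfrac12\|A-A^\top\|,\qquad \tau=\tfrac12\|A+A^\top\|,\qquad \theta_0=\max\{|\operatorname{Im}z|:z\text{ an eigenvalue of }A\}.$$
A *rotation of angle $\theta$* is the case $\tau=0$, where $\theta_0=\theta$. The *flip rate* of $v$ is $F(v)=\mathbf E_{x\sim D_S}\mathcal L(v\cdot x,v\cdot Ux)$. By the triangle inequality,
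$$|R_{P_T}(G_\rho)-R_{P_S}(G_\rho)|\le\mathbf E_{v\sim\rho}F(v).\tag{2}$$
Likewise, the term $\lambda_\rho$ of [3] is at most $2\,\mathbf E_\rho F$. All our upper bounds go through $F$.

Earlier guarantees for such shifts restrict the data or the predictor. Flamary et al. [4] treat positive definite maps for Lipschitz predictors and well-conditioned sub-Gaussian data. Kumar et al. [5] require a displacement smaller than the margin. Gulrajani and Hashimoto [6] identify the map under asymmetry conditions on the distribution.

**Zeros of Exponential Sums.** A flip is a sign change of $t\mapsto v\cdot e^{tA}x$, so we borrow from the theory of zeros of such functions. Lemma 2 below is a discrete, averaged form of Voorhoeve's complex Rolle theorem [7, 8], and the rate $\theta/\pi$ is classical there. For stationary Gaussian processes with bounded spectrum, Priya [9] showed that an excess of zeros has Gaussian-type tails, and Feldheim et al. [10] located the threshold at this rate. Those results concern a single orbit. We need such a tail for an arbitrary $D_S$, about which we know only that pairs of classifiers barely distinguish it from its image.

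## PAC-Bayesian Bounds without the Joint Error

**DA Bound for a Linear Classifier.** We use two tools. The first cuts a shift into small steps.

**Lemma 1.** *Let $D^{(n)}$ be the law of $e^{jA/n}x$, with $x\sim D_S$ and $j$ uniform on $\{0,\dots,n-1\}$. The shift of $D^{(n)}$ by $e^{A/n}$ has distance $\varepsilon/n$, and its flip rate $F^{(n)}$ satisfies $F\le nF^{(n)}$.*

*Proof.* The image of $D^{(n)}$ differs from $D^{(n)}$ by the signed measure $(D_T-D_S)/n$. The second claim is the triangle inequality. ∎

The second tool plays the role of Rolle's theorem. If the real number $a'$ is a combination of $a$ and $b$ with positive coefficients, its sign lies between theirs. Thus $\mathcal L(a,a')+\mathcal L(a',b)=\mathcal L(a,b)$, and for every $b'$,
$$\mathcal L(a,a')\le\mathcal L(b,b')+\mathcal L(a,b)-\mathcal L(a',b').\tag{3}$$

For $u,u'\in\mathbb C^d$, with $\alpha$ uniform on $[0,2\pi]$ and $V=U^\top$, define
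$$\Delta(u,u')=\mathbf E_\alpha\mathbf E_{x\sim D_S}\,\mathcal L\big(\operatorname{Re}(e^{i\alpha}u\cdot x),\operatorname{Re}(e^{i\alpha}u'\cdot x)\big),\qquad N_\omega(u)=\Delta(u,e^{-i\omega}Vu).$$
For two nonzero complex numbers, the average over $\alpha$ is their angle divided by $\pi$. The pseudometric $\Delta$ is unchanged when one argument is multiplied by a positive number, or both by the same nonzero complex number. Moreover,
$$|\Delta(Vu,Vu')-\Delta(u,u')|\le\varepsilon,\qquad |N_\omega(u)-N_{\omega'}(u)|\le|\omega-\omega'|/\pi.\tag{4}$$

**Lemma 2.** *Let $q$ be a complex polynomial of degree $k\ge1$ whose roots are nonzero and have arguments $\omega_1\le\dots\le\omega_k$. For every $u\in\mathbb C^d$,*
$$N_{\omega_1}(u)\le N_{\omega_k}(q(V)u)+k\varepsilon+(\omega_k-\omega_1)/\pi.$$

*Proof.* Let $\lambda$ be a root with argument $\omega$, and put $B=V/\lambda$ and $u'=Bu-u$. Since $Bu=u+u'$, averaging (3) gives
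$$N_\omega(u)\le N_\omega(u')+\Delta(u,u')-\Delta(Bu,Bu')\le N_\omega(u')+\varepsilon.$$
Apply this to the roots in order, using (4) between consecutive ones. ∎

**Theorem 1.** *For any source domain, any linear shift and any $v\in\mathbb R^d$,*
$$|R_{P_T}(h_v)-R_{P_S}(h_v)|\le F(v)\le\frac{\theta_0}{\pi}+(d-1)\,\varepsilon.$$

*Proof.* Suppose first that $\theta_0<\pi/2$ and that $v\cdot x\ne0$ almost surely. Order the eigenvalues $\lambda_1,\dots,\lambda_d$ of $V$ by argument, from $-\theta_0$ to $\theta_0$. By Cayley–Hamilton, $u=\prod_{j<d}(V-\lambda_j)v$ satisfies $Vu=\lambda_du$, so $N_{\theta_0}(u)=0$. Lemma 2 and (4) give
$$N_{-\theta_0}(v)\le(d-1)\varepsilon+2\theta_0/\pi.$$
As $v$ is real, checking the three possible signs of $v\cdot Ux$ gives $N_{-\theta_0}(v)=\theta_0/\pi+(1-2\theta_0/\pi)F(v)$. Therefore
$$(1-2\theta_0/\pi)F(v)\le\theta_0/\pi+(d-1)\varepsilon.$$

Now let $\theta_0$ be arbitrary. Lebesgue-almost every $v$ has no ties under any $D^{(n)}$. For such $v$, we apply the last inequality to the small steps of Lemma 1. The factor on the left becomes $1-2\theta_0/(\pi n)$, and we let $n\to\infty$.

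For any other $v$, take $g\sim\pi_0$ and note that $\mathbf E_g\operatorname{sgn}((v+tg)\cdot x)\to\operatorname{sgn}(v\cdot x)$ as $t\downarrow0$. Jensen's inequality then gives $F(v)\le\liminf_{t\downarrow0}\mathbf E_gF(v+tg)$. ∎

**PAC-Bayesian Bound for All Posteriors.** Our main bound replaces the dimension by the square root of the KL-divergence. It has the shape of McAllester's bound [11], with $\varepsilon$ in the role of $1/\sqrt m$. The proof is in the last section.

**Theorem 2.** *For every $\eta>0$ there is a constant $C_\eta$, depending only on $\eta$, with the following property. For any dimension, any source domain, any linear shift, any $K\ge1$ and any posterior $\rho$ of finite KL-divergence,*
$$|R_{P_T}(G_\rho)-R_{P_S}(G_\rho)|\le\mathbf E_\rho F\le K\Big[(1+\eta)\frac\theta\pi+C_\eta\tau\Big]+C_\eta\Bigg[1+\sqrt{\frac{\mathrm{KL}(\rho\|\pi_0)}{\ln 2K}}\Bigg]\varepsilon.$$

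The right-hand side involves no target label, and it needs only upper bounds on $\theta$ and $\tau$. For a rotation and $K=1$, it gives the bound announced in the abstract.

**Tightness of the Bounds.** The following example uses a slowly rotating signal that changes sign quickly on a short interval, a phenomenon known as superoscillation [12].

**Proposition 1.** *Let $n,\ell\ge1$ be integers and let $0<\ell\theta\le\pi/2$. There are a source domain in $\mathbb R^{n+1}$, a rotation of angle $\theta$ and a posterior $\rho$ such that*
$$R_{P_T}(G_\rho)-R_{P_S}(G_\rho)=\frac1\ell,\qquad \mathrm{TV}(D_S,D_T)\le\frac1{n\ell},\qquad \mathrm{KL}(\rho\|\pi_0)\le4n^2\ln\frac{18}{\ell\theta}.$$
*If $\ell=1$, then $R_{P_S}(G_\rho)=\operatorname{dis}_\rho(D_S,D_T)=0$ and $R_{P_T}(G_\rho)=1$.*

*Proof.* Identify $\mathbb R^{n+1}$ with the symmetric tensors of order $n$ over $\mathbb R^2$. The unit vectors $x(t)=(\cos\frac{\theta t}n,\sin\frac{\theta t}n)^{\otimes n}$ satisfy $x(t+1)=Ux(t)$ for a rotation $U$ of angle $\theta$. Symmetrizing a tensor product of unit vectors gives a vector $w$ with $\|w\|\le1$ and
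$$w\cdot x(t)=\prod_{l=1}^n\sin\Big(\frac\theta n\big(t-(l-\tfrac12)\ell\big)\Big).$$

The signs at $t=j\ell$, for $j=0,\dots,n$, alternate. For each $j$, the $i$-th smallest of the numbers $|j-l+\frac12|$ is at least $i/4$. Using $\sin y\ge2y/\pi$ on $[0,\pi/2]$ and $n!\ge(n/e)^n$, we get
$$|w\cdot x(j\ell)|\ge\Big(\frac{2\ell\theta}{\pi n}\Big)^n\frac{n!}{4^n}\ge r,\qquad\text{where } r=\Big(\frac{\ell\theta}{18}\Big)^n.$$

Let $\rho$ be $\pi_0$ conditioned on the open ball of radius $r$ around $w$. All its voters agree with $w$ at the points $x(j\ell)$. The ball contains an open cube of side $2r/\sqrt{n+1}$ and lies in $\{\|v\|\le2\}$. With $b=\ln(18/\ell\theta)>2$, it follows that
$$\mathrm{KL}(\rho\|\pi_0)\le2+(n+1)\Big(nb+\tfrac12\ln\tfrac{\pi(n+1)}2\Big)\le4n^2b.$$

Let $D_S$ be uniform on $x(0),\dots,x(n\ell-1)$, which gives the total variation bound. For $j\ell\le t<(j+1)\ell$, label $x(t)$ by $\operatorname{sgn}(w\cdot x(j\ell))$. For each voter, the difference between target and source errors telescopes to $1/(n\ell)$ on each of these $n$ blocks. When $\ell=1$, the voters are unanimous on both supports and correct on the source. ∎

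The case $\ell=1$ shows that no multiple of $\operatorname{dis}_\rho$ can make up for deleting $\lambda_\rho$ from (1), however small the rotation. Taking also $n=d-1$ and $\theta\to0$ shows that the multiplier $d-1$ in Theorem 1 is the best possible.

The term $\theta/\pi$ cannot be reduced either. Let $D_S$ be uniform on the circle, labeled by $h_{e_1}$, and rotate it by $\theta\le\pi/2$. Then $\varepsilon=0$, and every voter with polar angle in $[-\pi/2,0]$ has gap exactly $\theta/\pi$. Conditioning $\pi_0$ on this quadrant costs $\mathrm{KL}=\ln4$.

Together with Theorem 2, these examples determine the worst case in all three parameters.

**Theorem 3.** *Let $\Gamma(\theta,\varepsilon,\kappa)$ be the supremum of $R_{P_T}(G_\rho)-R_{P_S}(G_\rho)$ over all dimensions, all sources and rotations of angle at most $\theta$ with $\operatorname{disc}(D_S,D_T)\le\varepsilon$, and all posteriors with $\mathrm{KL}(\rho\|\pi_0)\le\kappa$. For $\theta,\varepsilon\in(0,1]$ and $\kappa\ge4\ln(18/\theta)$, up to universal constant factors,*
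$$\Gamma(\theta,\varepsilon,\kappa)\asymp\min\Bigg\{1,\ \theta+\varepsilon\sqrt{\frac{\kappa}{\ln(2+\varepsilon\sqrt\kappa/\theta)}}\Bigg\}.$$
*The same holds with total variation in place of $\operatorname{disc}$.*

*Proof.* Put $t=\varepsilon\sqrt\kappa/\theta$, $b=\ln(2+t)$ and $g=\min\{1,\varepsilon\sqrt{\kappa/b}\}$.

For the upper bound, use Theorem 2 with $\eta=1$ and $K=\sqrt{1+t}$. We have $\ln2K\ge b/2$ and $K\theta=O(\theta+\theta t/\sqrt b)$. Also $b\le\ln(3\sqrt\kappa/\theta)\le\kappa$, which absorbs the term $C_1\varepsilon$.

For the lower bound, the circle gives $\Gamma\ge\theta/\pi$. This suffices if $g\le23\theta$. Otherwise, apply Proposition 1 with $\ell=\lceil22/g\rceil$ and $n=\lceil1/(\ell\varepsilon)\rceil$. Then $\ell\theta\le1$, the total variation is at most $\varepsilon$, and the gap is at least $g/23$.

If $n=1$, the KL-divergence is at most $4\ln(18/\theta)\le\kappa$. If $n\ge2$, then $n\le2/(\ell\varepsilon)\le\frac1{11}\sqrt{\kappa/b}$ and $18/(\ell\theta)\le18t/(22\sqrt b)\le t$. So the KL-divergence is at most $4n^2b\le\kappa$. ∎

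Thus, up to constants, a small $\mathcal H\Delta\mathcal H$-distance protects against a rotation as well as a small total variation distance does, although only the former can be estimated without assumptions on the distributions.

**An Algorithm and Its Limits.** Theorem 1 does not charge for stretching. It therefore applies to the positive definite maps of [4], without their regularity conditions.

Let $S$ be a labeled source sample and $T$ an unlabeled target sample, each of $m$ i.i.d. points. Let $\hat w$ minimize the error on $S$. Let $\hat U$ minimize $\operatorname{disc}(\hat US,T)$, to within $m^{-1/2}$, among symmetric positive definite matrices. We output $\hat h(x)=h_{\hat w}(\hat U^{-1}x)$.

**Theorem 4.** *For any source domain and any symmetric positive definite $U$, with a universal constant $C$,*
$$\mathbf E\,R_{P_T}(\hat h)-\inf_vR_{P_T}(h_v)\le C\,d^{3/2}/\sqrt m.$$
*Conversely, every algorithm, even one that knows $P_S$, has expected target risk at least $\frac1{60}\min\{1,(d-1)/\sqrt m\}$ on some linearly separable task with $U$ positive and diagonal.*

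*Proof.* The distance $\operatorname{disc}$ is unchanged by a common invertible linear map. Comparing $\hat U$ with $U$ therefore gives
$$\operatorname{disc}(\hat UD_S,D_T)\le2\operatorname{disc}(D_S,S)+2\operatorname{disc}(D_T,T)+m^{-1/2}.$$
Disagreement sets of halfspaces have VC-dimension $O(d)$. So the expectation of this quantity is $O(\sqrt{d/m})$, as is the expected excess source risk of $\hat w$.

The target is the image of $\hat UP_S$ under $U\hat U^{-1}$. This matrix is similar to a positive definite one, so it defines a linear shift with $\theta_0=0$. Theorem 1 gives the upper bound, since the best linear risks of the two domains coincide.

For the converse, let $n=d-1$ and $N=8\max\{n,\lceil\sqrt m\rceil\}$. For $0\le j\le N$, give the point $x_j=(1,2^j,\dots,2^{nj})$ the source mass $\frac2N\sin^2\frac{\pi j}N$ and the label
$$\operatorname{sgn}\prod_{l=1}^n\big(2^j-2^{N/2+l-1/2}\big).$$
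This product is linear in $x_j$. The map is either $I$ or $\operatorname{diag}(1,2,\dots,2^n)$, which sends $x_j$ to $x_{j+1}$.

The two targets have opposite labels at $n$ points, each of mass at least $1/N$ under both. So the two risks of any predictor sum to at least $n/N$. The marginals have Hellinger affinity $\cos(\pi/N)$, so the two laws of $T$ are within total variation $\sqrt{1-\cos^{2m}(\pi/N)}\le\pi/8$. One of the two expected risks is therefore at least $\frac12(1-\frac\pi8)\frac nN$, which implies the claim. ∎

In particular, an unknown rescaling of the features can require of order $d^2$ unlabeled examples to reach a small constant error, whereas of order $d$ labeled target examples would suffice.

Several questions remain. The two bounds of Theorem 4 differ by a factor $\sqrt d$, and we do not claim that $\hat U$ can be computed efficiently. Our constant $C_\eta$ is large, so Theorem 2 settles the order of the gap but is not yet a numerical certificate. Finally, the experiments of [1] use a Gaussian kernel, whose infinite-dimensional feature space our theorems do not cover.

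## Proof of the PAC-Bayesian Bound

We show that $F$ has a sub-Gaussian upper tail under the prior, and then change measure. For this we apply Rolle's inequality in two stages, at a cost $\varepsilon$ per application. The first stage replaces $v\cdot x$ by a random combination of many of its finite differences, which are very unlikely to be small together. The second adds a slight rotating noise, and takes further differences until the noise dominates.

We use two elementary facts about nonzero vectors $a,a'$. For a standard Gaussian vector $\zeta$, we have $\mathbf E\,\mathcal L(\zeta\cdot a,\zeta\cdot a')=\angle(a,a')/\pi$. Also,
$$\angle(a,a')\le\pi\|a-a'\|/\|a\|.\tag{5}$$

**A Small Step.** Fix $0<\eta\le1/8$ and $K\ge1$. Until the last paragraph, we assume that $U=\cos\Omega\,I+\sin\Omega\,M$, where
$$0<\Omega\le\eta^2,\qquad\|M\|\le(1-3\eta)/K,\qquad\tfrac12\|M+M^\top\|\le\eta^2.\tag{6}$$

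Let $\mathcal C$ be the curve at distance $\eta^2$ from the numerical range of $M$. It is convex and encloses the spectrum. On it, $|z|\le1-2\eta$, $|\operatorname{Re}z|\le2\eta^2$ and $\|(z-M)^{-1}\|\le\eta^{-2}$. Its length is at most $2\pi$.

Put $\gamma=12\eta^2\Omega$. On $\mathcal C$, the number $|\cos\Omega+z\sin\Omega|^2$ is within $5\eta^2\Omega$ of $1$, so it lies in $[e^{-\gamma/2},e^{\gamma/2}]$.

**A Slowly Varying Noise Level.** For a given $v$, define
$$\beta(x)^2=\sum_{j\ge0}\frac{(v\cdot M^jx)^2}{(1-\eta)^{2j}},\qquad\sigma(x)^2=\gamma\sum_{n\in\mathbb Z}e^{-\gamma|n|}\beta(U^nx)^2,$$
$$\mathcal R(x)=\frac1{2\pi}\oint_{\mathcal C}|v\cdot(z-M)^{-1}x|\,|dz|.$$
Then $\sigma^2$ is a positive semidefinite quadratic form in $x$, and
$$\sigma(x)\le\frac{\mathcal R(x)}\eta,\qquad e^{-\gamma/2}\sigma(x)\le\sigma(Ux)\le e^{\gamma/2}\sigma(x),\qquad|v\cdot M^jx|\le(1-\eta)^j\frac{\sigma(x)}\eta.\tag{7}$$

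For the first claim, Cauchy's formula gives $|v\cdot M^jU^nx|\le(1-2\eta)^je^{\gamma|n|/4}\mathcal R(x)$. Summing the squares gives $\sigma^2\le5\mathcal R^2/\eta\le\mathcal R^2/\eta^2$. The second claim follows by shifting $n$.

For the third, $\beta$ is a seminorm with $\beta(Mx)\le\beta(x)$. Thus $\beta(Ux)^2\ge(\cos\Omega-\sin\Omega)^2\beta(x)^2\ge(1-2\Omega)\beta(x)^2$. Summing over $n\ge0$ gives $\sigma^2\ge\frac\gamma{\gamma+2\Omega}\beta^2\ge\eta^2\beta^2$.

**A Small-Ball Estimate.** For a positive multiple $k$ of $16$, define
$$a(x)=(\eta^{-j}\,v\cdot M^jx)_{j=0}^k,\qquad Q(x)=\frac{\sigma(x)}{\|a(x)\|},\qquad\bar Q(x)=Q(x)\,I\big(Q(x)>2\eta^{-12k}\big).$$

**Lemma 3.** *For every $x\ne0$, we have $\ \mathbf E_{v\sim\pi_0}\bar Q(x)\le\frac18\,\eta^{k+2}\,(2K)^{-k^2/16}$.*

*Proof.* Apply Gram–Schmidt, without normalizing, to $x,Mx,M^2x,\dots$. This gives orthogonal vectors $P_l(M)x$, where $P_l$ is monic of degree $l$ and minimizes $s_l=\|P_l(M)x\|$. Minimality gives $s_{l+1}\le s_l/K$.

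The roots of $P_l$ lie in the numerical range of $M$. Indeed, if $P_l(z)=(z-z_0)q(z)$, then $y=q(M)x$ is nonzero and orthogonal to $(M-z_0)y$. If some $s_l$ vanishes, we define the later polynomials by repeating one of the roots of $P_l$.

For $z\in\mathcal C$ we thus have $|P_k(z)|\ge\eta^{2k}$, and
$$P_k(z)(z-M)^{-1}x=(z-M)^{-1}\big(P_k(z)-P_k(M)\big)x+(z-M)^{-1}P_k(M)x.$$
The first term on the right is a polynomial in $M$ of degree less than $k$, applied to $x$. Since $z$ and all roots lie in the unit disc, its coefficients have total modulus at most $k2^k$. Therefore
$$\mathcal R(x)\le\eta^{-2k}\big(k2^k\|a(x)\|+\eta^{-2}s_kW\big),\tag{8}$$
where $W=\frac1{2\pi}\oint_{\mathcal C}|v\cdot y(z)|\,|dz|$ for deterministic vectors with $\|y(z)\|\le1$. By Minkowski's inequality, $\|W\|_{L^r(\pi_0)}\le\sqrt r$ for $r\ge2$.

If $s_k=0$, set $Z=0$. Otherwise, the variables $\xi_l=v\cdot P_l(M)x/s_l$, for $0\le l<k/2$, are independent standard Gaussians, and we set $Z=W/\max_l|\xi_l|$. From $s_l|\xi_l|\le2^l\|a(x)\|$ we obtain $s_k\max_l|\xi_l|\le2^kK^{-k/2}\|a(x)\|$. In both cases, (7) and (8) give
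$$Q(x)\le\eta^{-4k}\big(1+K^{-k/2}Z\big).$$

Put $p=k/8\ge2$. Since $\Pr(\max_l|\xi_l|\le t)\le t^{k/2}$, we have $\mathbf E(\max_l|\xi_l|)^{-2p}\le2$. By Cauchy–Schwarz, $\mathbf EZ^p\le\sqrt2\,(2p)^{p/2}\le k^{p/2}$.

On the event $Q(x)>2\eta^{-12k}$, we have $K^{-k/2}Z>\eta^{-8k}$. Hence
$$\mathbf E\,\bar Q(x)\le2\eta^{-4k}\,\eta^{8k(p-1)}\,k^{p/2}\,K^{-k^2/16}.$$
Both $k^{p/2}$ and $2^{k^2/16}$ are at most $\eta^{-kp/6}$, and $16\le\eta^{-2}$. The lemma follows because $8k(p-1)-4k-kp/3-2\ge k+2$. ∎

We now fix $v$ such that $v\cdot x$ and $v\cdot Ux$ are nonzero for $D_S$-almost every $x$. This holds for $\pi_0$-almost every $v$. Write $\psi(x)=\angle(a(x),a(Ux))$. Expectations over $x$ are under $D_S$.

**First Stage: a Random Filter.** Let $\zeta_0,\dots,\zeta_k$ be independent standard complex Gaussians, and let $z_1,\dots,z_k$ be the roots of $\sum_j\zeta_jz^j$. Fujiwara's root bound gives $\max_l|z_l|\le2\max_{j\ge1}|\zeta_{k-j}/\zeta_k|^{1/j}$. The last maximum exceeds $t>1$ with probability at most $\sum_{j\ge1}t^{-2j}=1/(t^2-1)$. Integrating gives $\mathbf E\max_l|z_l|\le4.6$.

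Apply Lemma 2 to
$$q(\lambda)=\sum_{j=0}^k\zeta_j\Big(\frac{\lambda-\cos\Omega}{\eta\sin\Omega}\Big)^j.$$
Its roots are $\cos\Omega+\eta z_l\sin\Omega$, which are nonzero almost surely. By (5), their arguments are at most $\pi\eta|z_l|\tan\Omega$ in absolute value. Using (4) at both ends, we get
$$F(v)=N_0(v)\le N_0(q(V)v)+k\varepsilon+4\eta\tan\Omega\,\max_l|z_l|.$$
Now $q(V)v\cdot x=\zeta\cdot a(x)$, and $\operatorname{Re}(e^{i\alpha}\zeta)$ is a real isotropic Gaussian vector. Averaging over $\zeta$ yields
$$F(v)\le k\varepsilon+20\eta\Omega+\mathbf E_x\psi(x)/\pi.\tag{9}$$

Call $x$ *good* if $\bar Q(x)=\bar Q(Ux)=0$. By (7),
$$\|a(Ux)-a(x)\|\le4\Omega\eta^{-k-1}\min\{\sigma(x),\sigma(Ux)\}.$$
So (5) gives $\psi(x)/\pi\le4\Omega\eta^{-k-1}\min\{Q(x),Q(Ux)\}$. The points that are not good therefore contribute at most $\Omega Y_k(v)$ to (9), where
$$Y_k(v)=4\eta^{-k-1}\,\mathbf E_x\big[\bar Q(x)+\bar Q(Ux)\big].$$
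By Lemma 3 and Markov's inequality,
$$\pi_0(Y_k>\eta)\le(2K)^{-k^2/16}.\tag{10}$$

**Second Stage: a Rotating Noise.** Put $L=13k\ln(1/\eta)$ and $J=\lceil3L/\eta\rceil\le4L/\eta$. Draw independently a real standard Gaussian $\zeta\in\mathbb R^{k+1}$, standard Gaussians $c_0,c_1$, and $t$ uniform on $[L,2L]$. Extend the sequence by $c_{j+2}=-c_j$, and define
$$X_j=\zeta\cdot a(M^jx)+e^{-t}\sigma(x)\,c_j,\qquad X_j'=\cos\Omega\,X_j+\sin\Omega\,X_{j+1}.$$
Then $X'_j=\zeta\cdot a(M^jUx)+e^{-t}\sigma(x)c'_j$, where $c'_j=c_j\cos\Omega+c_{j+1}\sin\Omega$. Both $(c_j,c_{j+1})$ and $(c'_j,c'_{j+1})$ are standard Gaussian pairs.

*Passing from level $j$ to level $j+1$.* As $\sigma^2$ is a quadratic form, there are independent centered Gaussian vectors $g,g'$ with $\operatorname{Var}(g\cdot x)=\operatorname{Var}(g'\cdot x)=\sigma(x)^2$ for all $x$. Consider the random pair of linear forms
$$x\mapsto\zeta\cdot a(M^jx)+e^{-t}g\cdot x,\qquad x\mapsto\zeta\cdot a(M^{j+1}x)+e^{-t}g'\cdot x.$$
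Its mean source disagreement is $\mathbf E\,\mathcal L(X_j,X_{j+1})$. Its mean target disagreement is $\mathbf E\,\mathcal L(X'_j,X'_{j+1})$ with $\sigma(x)$ replaced by $\sigma(Ux)$.

By (7), for each $x$ this replacement translates $t$ by at most $\gamma/2$. It thus changes the expectation by at most $\gamma/(2L)$. Inequality (3) now gives
$$\mathbf E\,\mathcal L(X_j,X'_j)\le\mathbf E\,\mathcal L(X_{j+1},X'_{j+1})+\varepsilon+\gamma/(2L).\tag{11}$$

*The last level.* Condition on $x$ and $t$, and put $h=e^{-t}\sigma(x)$. By (7),
$$\|a(M^{J+1}x)\|\le2\eta^{-k-1}e^{-3L}\sigma(x)\le\eta h.$$
So the centered Gaussian $X_{J+1}$ has standard deviation at most $h\sqrt{1+\eta^2}$, while that of $X_J$ is at least $h$. The angle between the coefficient vectors of $X_J$ and $X'_J$ is then at most $\arcsin(\sqrt{1+\eta^2}\tan\Omega)\le(1+\eta)\Omega$. Summing (11) over $j<J$ gives
$$\mathbf E\,\mathcal L(X_0,X'_0)\le(1+\eta)\Omega/\pi+J\varepsilon+24\eta\Omega.\tag{12}$$

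*The first level.* Given $x$ and $t$, the mean of $\mathcal L(X_0,X'_0)$ is $\psi'/\pi$, where $\psi'$ is the angle between
$$(a(x),\,h,\,0)\quad\text{and}\quad(a(Ux),\,h\cos\Omega,\,h\sin\Omega).$$
If $x$ is good, then $\phi=\arctan(h/\|a(x)\|)$ and $\phi'=\arctan(h/\|a(Ux)\|)$ are at most $\eta$. Moreover,
$$\cos\psi'\le\cos\phi\cos\phi'\cos\psi+\sin\phi\sin\phi'\le1-\cos\phi\cos\phi'\,(1-\cos\psi).$$
Thus $\psi'\ge2\arcsin(\cos\eta\,\sin(\psi/2))$. This function of $\psi$ is concave on $[0,\pi]$, with end values $0$ and $\pi-2\eta$. Hence $\psi'\ge(1-\eta)\psi$ at every good point.

The good points therefore contribute to (9) at most $1/(1-\eta)$ times the right-hand side of (12). Altogether,
$$F(v)\le\big(1/\pi+49\eta+Y_k(v)\big)\,\Omega+(k+2J)\,\varepsilon.\tag{13}$$

**Changing the Measure.** Let $i(v)$ be the least integer $i\ge1$ with $Y_{16i}(v)\le\eta$, and let $c_\eta=1680\,\eta^{-1}\ln(1/\eta)$. By (13),
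$$F(v)\le(1/\pi+50\eta)\,\Omega+c_\eta\,i(v)\,\varepsilon.$$
By (10), $\pi_0(i(v)>j)\le(2K)^{-16j^2}$ for every $j\ge1$. Thus $\mathbf E_{\pi_0}(2K)^{(i(v)-1)^2}\le2$, and the Donsker–Varadhan inequality gives
$$\ln(2K)\;\mathbf E_\rho\,(i(v)-1)^2\le\mathrm{KL}(\rho\|\pi_0)+\ln2.$$
With Jensen's inequality, we conclude that under (6),
$$\mathbf E_\rho F\le\Big(\frac1\pi+50\eta\Big)\Omega+c_\eta\Bigg[2+\sqrt{\frac{\mathrm{KL}(\rho\|\pi_0)}{\ln2K}}\Bigg]\varepsilon.\tag{14}$$

**From a Small Step to Any Shift.** Let $U=e^A$ be arbitrary, and take
$$\Theta>K\Big(\frac\theta{1-3\eta}+\frac\tau{\eta^2}\Big).$$
With $\Omega=\Theta/n$, the matrix $M=(e^{A/n}-\cos\Omega\,I)/\sin\Omega$ tends to $A/\Theta$ as $n\to\infty$. So (6) holds for the step $e^{A/n}$ once $n$ is large.

Apply (14) to $D^{(n)}$ and multiply by $n$. By Lemma 1, inequality (14) holds for the original shift with $\Theta$ in place of $\Omega$. Finally, let $\Theta$ decrease to its lower limit, and replace $\eta$ by a sufficiently small constant multiple of $\min\{\eta,1\}$. Together with (2), this proves Theorem 2. ∎
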